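\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}(#1)}

\title{How Many Log-Concave Components Does a\\ Transductive Prior Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $T$ design vectors in $\R^d$ are known in advance, exponential weights
with one design-dependent Gaussian prior has logarithmic regret for the squared
loss, with no assumption on the design or the comparator. For logistic
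regression, Qian, Rakhlin and Zhivotovskiy obtain the same guarantee from a
mixture of $T^{O(d)}$ slab-experts. We ask how large such a mixture has to be.
For every regret level $R$ between order $d\log T$ and order $T$, we show that
the number of log-concave components needed on the worst design is $(T/d)^d/R$,
up to a factor $e^{O(d)}$. Centered Gaussians attain this number, and with fewer
than $(cT/d)^{d-1}$ components the regret is linear.

Changing the features does not remove the obstruction. Regret $O(d\log T)$
requires $(cT/(d\log^3T))^d$ components even if each has its own
design-dependent feature map. Already for $d=1$, the best single Gaussian process
has worst-case regret $T^{1/2}$ and the best single log-concave process has
worst-case regret $T^{1/3}$, up to logarithmic factors. We also prove lower
bounds for the hinge loss, for arbitrary learning rates, for smoothed
predictions, and for designs with entries in $\{-2,\dots,2\}$.
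\end{abstract}

\section{Introduction}

In transductive online learning, the learner sees the collection of design
vectors $x_1,\dots,x_T\in\R^d$ before the first round, and can build it into the
prior of the exponential weights algorithm. Qian, Rakhlin and Zhivotovskiy (2024)
showed that such \emph{transductive priors} give regret bounds that involve
neither the size of the design vectors nor the norm of the comparator. For the
squared loss, one Gaussian prior is enough. For logistic regression they mix up
to $(eT/d)^{4d}$ \emph{slab-experts}, each of which uses a Gaussian prior on one
part of the design and predicts deterministically on the rest. Each expert can be
run by log-concave sampling, so the cost of the method lies in their number.

It is not clear from their analysis that a large mixture is needed. The prior may
depend on the design in any way, and a single Gaussian can compete with
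$T^{\Omega(d)}$ well-separated predictors, so counting predictors gives no lower
bound. In a batch problem with spherical design, the same authors get by with two
experts. This leads to our question: \emph{how many log-concave components does a
transductive prior need?}

To state the answer, let $\sigma(z)=1/(1+e^{-z})$. For a design
$X=(x_1,\dots,x_T)$ and labels $y\in\{\pm1\}^T$, put
\[
L_y(\theta)=-\sum_{t=1}^T\log\sigma(y_t\ip{x_t}{\theta}),\qquad
L_y^\star=\inf_{\theta\in\R^d}L_y(\theta).
\]
Exponential weights with prior $\mu$ and learning rate $1$ predicts with the
posterior average of the sigmoids. By the chain rule, its worst-case regret on
$X$, in any order of presentation, is
\begin{equation}\label{eq:regret}
\Reg(\mu,X)=\max_{y\in\{\pm1\}^T}\Big\{-\log\int e^{-L_y}\,d\mu-L_y^\star\Big\}.
\end{equation}
Let $k^\star(T,d,R)$ be the least $k$ such that every design $X$ admits a mixture
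$\mu$ of at most $k$ log-concave distributions on $\R^d$ with
$\Reg(\mu,X)\le R$. Both the components and their weights may depend on $X$. We
prove that
\begin{equation}\label{eq:main}
k^\star(T,d,R)=\frac{\big(\Theta(T/d)\big)^d}{R}
\qquad\text{for}\qquad d\log T\lesssim R\lesssim T.
\end{equation}
Thus, for fixed $d$, the regret stays linear until the number of components $k$
exceeds order $T^{d-1}$. It then decreases as $T^d/k$, and becomes logarithmic
only when $k$ is of order $T^d/\log T$.

A slab-expert is not a prior on $\theta$, because it treats two parts of the
design differently. We therefore also consider priors on arbitrary functions $f$,
with $\sigma(yf(x))$ in place of $\sigma(y\ip{x}{\theta})$. This includes
Gaussian process classification with any design-dependent kernel. For mixtures of
$k\le(cT/d)^d$ such priors, we prove worst-case regret lower bounds of order
\begin{equation}\label{eq:kernel}
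d\Big(\frac{T}{d\,k^{1/d}}\Big)^{1/2}\quad\text{(Gaussian)},\qquad
d\Big(\frac{T}{d\,k^{1/d}}\Big)^{1/3}\quad\text{(log-concave)}.
\end{equation}

\begin{framed}
\noindent The squared and logistic losses both have transductive regret
$O(d\log T)$, but they need very different priors. The first needs one Gaussian.
For fixed $d$, the second needs $T^{d-o(1)}$ log-concave components, whatever
features they use.
\end{framed}

\subsection{Key contributions and structure of the paper}

\begin{itemize}
\item In Section~\ref{sec:param}, we prove both halves of \eqref{eq:main}. The
lower bound also applies to heavy-tailed location-scale families.
\item In Section~\ref{sec:features}, we prove \eqref{eq:kernel}.
Appendix~\ref{app:upper} shows that both bounds are attained, up to a factor
$\log^2T$, on all designs supported on the coordinate axes. This class contains
our hard designs and all designs with $d=1$. For general designs with $d\ge2$ we
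do not determine the optimal regret of a small mixture of priors on functions.
\item In Section~\ref{sec:hinge}, we treat variants of exponential weights for
which \eqref{eq:regret} fails: the hinge loss, other learning rates, and smoothed
predictions. With $k$ log-concave components on $\R^d$, each of them can be
forced to lose order $T/(d^2k^{1/(d-1)})$ on separable data.
\item In Section~\ref{sec:integer}, we show that large numbers are not the cause
of the difficulty. On a design with $T=d^2$ and entries in $\{-2,\dots,2\}$,
every mixture of $2^{d/5}$ log-concave priors on $\R^d$ has linear regret.
\end{itemize}
Section~\ref{sec:future} lists the questions that remain.

\subsection{Contextual review of related literature}

The closest work is Qian et al.\ (2024), whose slab-experts have regret at most
$6d\log(eT)$. Their bound for the squared loss recovers a result of Gaillard et
al.\ (2019). The minimax regret of logistic regression with unbounded weights is
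studied through the Shtarkov sum by Drmota et al.\ (2024, 2026). Chardon, Pathak
and Zhivotovskiy (2026) bound this sum by $\sum_{i\le d}\binom Ti$ for every
design, so the minimax regret is at most $d\log(eT/d)$. These results identify
the regret that can be achieved, but do not restrict the priors that achieve it.

A single Gaussian prior has regret logarithmic in the norm of the comparator
(Kakade and Ng, 2004). Di Gennaro, Chakraborty and Zhivotovskiy (2026) implement
it efficiently and, on separable data, replace the norm by the inverse margin.
Foster et al.\ (2018) show that some such dependence is unavoidable when the
design is unknown. Their lower bound rules out priors that ignore the design. We
are not aware of an earlier lower bound on the number of components of a
design-dependent prior in this problem.

In Bayesian nonparametrics, Castillo (2008) gives lower bounds on contraction
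rates for Gaussian priors. Agapiou and Wang (2021) and Giordano, Ray and
Schmidt-Hieber (2022) show that Gaussian processes are polynomially suboptimal on
certain infinite-dimensional classes, and the former show that Laplace priors can
do better. Section~\ref{sec:features} finds a similar ordering in a model with
one parameter. The difference is that good prediction does not require estimating
the logits: on a confidently classified point, any large value of the right sign
will do.

Several of our tools are borrowed. The upper bound uses the shifting technique of
Hochbaum and Maass (1985) and the shrinking argument of Blum and Kalai (1999).
The telescoping step of Lemma~\ref{lem:stair} is, in the Gaussian case, a form of
the potential argument that bounds the eluder dimension (Russo and Van Roy,
2013). Exceptional coordinates are removed by random sampling, as in Clarkson and
Shor (1989).

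\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_d$ for the standard basis. The
letters $c,C$ denote positive absolute constants that may change from line to
line. The map $\clip_a$ is the projection onto $[-a,a]$. Designs may contain
repeated vectors. A distribution $\nu$ is \emph{log-concave} if
$\nu((1-t)A+tA')\ge\nu(A)^{1-t}\nu(A')^t$ for compact $A,A'$ and $t\in[0,1]$.
Degenerate distributions are allowed, also among Gaussians. The class is closed
under affine maps and under reweighting by log-concave functions (Borell, 1974).
A \emph{$k$-mixture} is a convex combination of at most $k$ distributions, called
its components.

\section{Priors on the Parameter Space}\label{sec:param}

Our main result is the following form of \eqref{eq:main}.

\begin{theorem}\label{thm:main}
If $10d\log(8T)\le R\le T/128$, then
\[
\frac1{32R}\Big(\frac{T}{8d}\Big)^d\;\le\;k^\star(T,d,R)\;\le\;
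\frac5R\Big(\frac{4eT}{d}\Big)^d .
\]
The upper bound is attained by a uniform mixture of centered Gaussians.
\end{theorem}

The upper bound replaces the exponent $4d$ in the number of slab-experts by $d$,
and uses no deterministic predictions. The lower bound shows that this exponent
cannot be improved, and that tolerating twice the regret saves only a constant
fraction of the components. The theorem follows from
Propositions~\ref{prop:upper} and~\ref{prop:lower} below.

\subsection{Background on log-concave priors}

We use two standard estimates, neither of which requires centering.

\begin{lemma}[Borell, 1974; Lata{\l}a, 1999]\label{lem:lc}
There is an absolute constant $\kappa\ge1$ such that every real log-concave
random variable $Z$ with $v=\E Z^2>0$ satisfies, for all $u>0$,
\[
\bP(|Z|\ge u\sqrt v)\le2e^{-u/\kappa},\qquad \bP(|Z|\le u\sqrt v)\le\kappa u.
\]
\end{lemma}

Thus each coordinate of a log-concave vector has a single order of magnitude.
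Given $M_0$ and $s\in[0,\infty)^d$, define the \emph{scale box}
\[
U_s=\{\theta:\ s_i\le|\theta_i|\le M_0s_i\text{ for all }i\in[d]\}.
\]

\begin{lemma}\label{lem:box}
Let $\delta\in(0,1)$ and $M_0=M_0(\delta)=2d\kappa^2\delta^{-1}\log(4d/\delta)$.
Every log-concave distribution on $\R^d$ gives mass at least $1-\delta$ to some
scale box.
\end{lemma}

\begin{proof}
Take $s_i=\delta(\E\theta_i^2)^{1/2}/(2d\kappa)$. By Lemma~\ref{lem:lc}, each of
the $2d$ inequalities fails with probability at most $\delta/(2d)$.
\end{proof}

The next lemma turns a regret bound for a mixture into a statement about one
component. It applies equally to priors on functions.

\begin{lemma}\label{lem:serve}
Let $\mu$ be a finite mixture with $\Reg(\mu,X)\le R$. Suppose that a number
$L^0_y$ satisfies $L_y\ge L_y^0$ everywhere and $L_y^\star\le L_y^0+1$. Then some
component gives mass at least $e^{-R-2}$ to the set
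$G_y=\{L_y\le L_y^0+R+2\}$.
\end{lemma}

\begin{proof}
We have $e^{-R-1}\le\int e^{-(L_y-L^0_y)}d\mu\le\mu(G_y)+e^{-R-2}$, so
$\mu(G_y)\ge e^{-R-2}$.
\end{proof}

We say that such a component \emph{serves} $y$. Our hard designs consist of
\emph{blocks} of identical vectors. The \emph{excess} of a block is its loss
minus the infimum of its loss, and $L_y^0$ is always the sum of these infima.
Hence the excesses are nonnegative, and on $G_y$ they sum to at most $R+2$. A
block is \emph{balanced} if half of its labels are $+1$, and \emph{positive} if
all are. For a block of size $B$ with logit $z$, the excess is
\begin{equation}\label{eq:blocks}
\begin{aligned}
B\log\cosh(z/2)&\ge\tfrac{B}{10}\min\{z^2,1\}&&\text{if it is balanced},\\
B\log(1+e^{-z})&\ge\tfrac B{10}\ind{z<1}&&\text{if it is positive}.
\end{aligned}
\end{equation}
The excess per point is at most $1/T$ if $|z|\le1/T$ in the first case, and if
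$z\ge T$ in the second.

\subsection{Upper bound}

We cut the parameter space into cells according to which logits are small,
moderate or large. Shrinking a comparator towards the origin never changes a
sign, and so costs at most $\log 2$ per point. This lets us keep only a fraction
of the cells.

\begin{proposition}\label{prop:upper}
Let $T\ge\max\{d,2\}$ and let $s\ge1$ be an integer. Every design admits a
uniform mixture of at most $1+(4eT/d)^d/s$ centered Gaussians with regret at most
$s+5d\log(8T)$.
\end{proposition}

\begin{proof}
Zero design vectors do not affect the regret, and we ignore them.

\emph{The prior.} Choose $\alpha_t\in[\frac1{2T},\frac1T]$ and
$\beta_t\in[T,2T]$ so that the hyperplanes $\ip{x_t}\theta=\pm\alpha_t$ and
$\ip{x_t}\theta=\pm\beta_t$ are pairwise distinct. They cut $\R^d$ into
$N\le\sum_{i\le d}\binom{4T}{i}\le(4eT/d)^d$ open cells. The \emph{level} of a
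cell is the number of hyperplanes that separate it from the origin. Select the
cell of the origin, and all cells whose level lies in the least frequent residue
class modulo $s$. At most $1+N/s$ cells are selected.

For each $y$, fix $\theta^y$ with $L_y(\theta^y)<\min\{L_y^\star+1,T\}$. Such
points form a nonempty open set, since $L_y(0)\le T\log2$. We may therefore also
require that $\theta^y$ lies in a cell and that no point of the segment
$[0,\theta^y]$ lies on two hyperplanes. Put $\varrho=1+\max_y\|\theta^y\|_2$.

For a selected cell $D$, let $K_D$ be the set of $t$ with
$|\ip{x_t}\theta|<\beta_t$ on $D$. For $t\notin K_D$, let $\epsilon_t$ be the
sign of $\ip{x_t}\theta$ on $D$. Define
\[
P_D=\big\{\theta:\ \|\theta\|_2\le\varrho,\quad
|\ip{x_t}\theta|\le8T^3\ \ (t\in K_D),\quad
\epsilon_t\ip{x_t}\theta\ge0\ \ (t\notin K_D)\big\}.
\]
This is a convex body containing $0$. By John's theorem there is an ellipsoid
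$\mathcal E=\{\theta:\theta^\top\Sigma_D^{-1}\theta\le1\}$ with
$P_D\subset P_D-P_D\subset\mathcal E\subset\sqrt d\,(P_D-P_D)$. The
Rogers--Shephard inequality $\vol(P_D-P_D)\le4^d\vol(P_D)$ gives
$\vol(\mathcal E)\le(4\sqrt d)^d\vol(P_D)$. The unit ball has volume at least
$(2/\sqrt d)^d$, so the density of $\mathcal N(0,\Sigma_D)$ on $P_D$ is at least
\begin{equation}\label{eq:density}
\frac{e^{-1/2}(2\pi)^{-d/2}(2/\sqrt d)^d}{\vol(\mathcal E)}
\ge\frac{(9d)^{-d}}{\vol(P_D)}.
\end{equation}
Our prior is the uniform mixture of these Gaussians.

\emph{Some $P_D$ contains a good point.} Fix $y$ and put
$z_t=\ip{x_t}{\theta^y}$. Since $L_y(\theta^y)<T$, we have $y_tz_t>0$ whenever
$|z_t|\ge T$; this observation is from Qian et al.\ (2024). As $\lambda$
decreases from $1$ to $0$, the level of $\lambda\theta^y$ drops by one at each
crossing. Hence some $\lambda\theta^y$ with $\lambda\in(0,1]$ lies in a selected
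cell $D$ and is reached after fewer than $s$ crossings. We claim that $P_D$
contains a point $\theta'$ with $L_y(\theta')\le L_y^\star+s+2$.

If $\lambda\ge1/(4T^2)$, take $\theta'=\theta^y$. It lies in $P_D$ because
$|z_t|\le\beta_t/\lambda\le8T^3$ for $t\in K_D$.

If $\lambda<1/(4T^2)$, take $\theta'=\lambda\theta^y\in P_D$. Consider an index
$t$ none of whose hyperplanes was crossed. Since $\lambda<\alpha_t/\beta_t$,
either $|z_t|<\alpha_t$ or $\lambda|z_t|>\beta_t$. In both cases the loss on
$x_t$ increases by at most $1/T$. On each of the fewer than $s$ remaining
indices, it increases by at most $\log2$, by convexity. This proves the claim.

\emph{The good point has a large neighborhood.} Let $\delta=1/(16T^4)$ and
$\theta\in(1-\delta)\theta'+\delta P_D\subset P_D$. For $t\in K_D$, the logits of
$\theta$ and $\theta'$ differ by at most $1/T$. For $t\notin K_D$, we have
$\epsilon_t=y_t$ and $y_t\ip{x_t}{\theta}\ge(1-\delta)T$, so the loss is at most
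$e^{1-T}\le1/T$. Thus $L_y\le L_y^\star+s+3$ on a subset of $P_D$ of relative
volume $\delta^d$. By \eqref{eq:density}, the regret is at most
\[
s+3+d\log(9d/\delta)+\log N\le s+3+d\log(576e\,T^5)\le s+5d\log(8T).\qedhere
\]
\end{proof}

Taking $s=\lfloor R/2\rfloor$ and using $R\le T\le(4eT/d)^d$ gives the upper
bound of Theorem~\ref{thm:main}.

\subsection{Lower bound}

In the hard design, the labels determine the orders of magnitude of $\theta_1$
and of the ratios $\theta_i/\theta_1$. A ratio can be fixed by two single points,
since a confident mistake is very costly. Fixing $\theta_1$ takes blocks of size
about $R$, since a logit that is too small costs only $\log2$. This is why the
bound is divided by $R$ and not by $R^d$.

\begin{proposition}\label{prop:lower}
Let $1\le R\le T/128$ and $T\ge4d$. There is a design on which every $k$-mixture
of log-concave priors on $\R^d$ with regret at most $R$ has
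$k\ge\frac{T}{256R}\big(\frac T{8d}\big)^{d-1}$.
\end{proposition}

\begin{proof}
Let $B$ be an even integer with $10(R+2)<B\le32R$, and put
$m=\lfloor T/(4B)\rfloor$ and $n=\lfloor T/(4d)\rfloor$. Let $M_0=M_0(e^{-R-3})$
and $M>\max\{T^2,4M_0^2\}$. The design consists of
\begin{itemize}
\item a block of $B$ copies of $M^{-j}e_1$, for each $j\in[2m]$;
\item one copy of $e_i-M^je_1$, for each $2\le i\le d$ and $j\in[2n]$;
\end{itemize}
and zero vectors to reach length $T$.

For $a\in[m]\times[n]^{d-1}$, define labels $y^a$ as follows. The block
$M^{-j}e_1$ is positive if $j<2a_1$, and balanced otherwise. The vector
$e_i-M^je_1$ has label $+1$ if $j<2a_i$, and $-1$ otherwise. The comparator with
$\theta_1=M^{2a_1-1/2}$ and $\theta_i=M^{2a_i-1/2}\theta_1$ has logit in
$[0,M^{-1/2}]$ on the balanced blocks, and margin at least $M^{1/2}$ on the other
nonzero vectors. Its total excess is at most $1$, so by Lemma~\ref{lem:serve}
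each $y^a$ is served by some component.

Let $\theta\in G_{y^a}$. Applying \eqref{eq:blocks} to the blocks $2a_1-1$ and
$2a_1$ gives
\[
M^{2a_1-1}\le\theta_1\le M^{2a_1}.
\]
Each vector $e_i-M^je_1$ has loss at most $R+2$, hence margin at least
$-(R+2)\ge-\theta_1$. Taking $j=2a_i-1$ and $j=2a_i$ gives
\[
\tfrac12M^{2a_i-1}\le\theta_i/\theta_1\le2M^{2a_i},\qquad 2\le i\le d.
\]
So if $\theta\in G_{y^a}$ and $\theta'\in G_{y^{a'}}$ with $a\ne a'$, then either
their first coordinates or one of their ratios differ by a factor of at least
$M/4>M_0^2$. No scale box contains two such points.

By Lemma~\ref{lem:box}, each component has a scale box of mass at least
$1-e^{-R-3}$, and this box meets $G_y$ for every $y$ that the component serves.
Each component therefore serves at most one $y^a$, and $k\ge mn^{d-1}$. Finally,
$m\ge T/(256R)$ and $n\ge T/(8d)$.
\end{proof}

The proof has two immediate extensions. First, it uses log-concavity only through
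Lemma~\ref{lem:box}. That lemma holds, with a different $M_0$, for all affine
images of any fixed random vector $\xi$ with a density. Indeed, the laws of
$\ip u\xi+u_0$ with $\|u\|_2^2+u_0^2=1$ form a weakly compact family with no atom
at zero. This covers Student priors with fixed degrees of freedom, and the
heavy-tailed sparsity prior of Qian et al.\ (2024). Second, multiplying $\theta$
by a positive random variable leaves its ratios unchanged. So even with an
arbitrary hyperprior on the overall scale of each component, $(T/(8d))^{d-1}$
components are needed.

\section{Priors with Arbitrary Features}\label{sec:features}

A \emph{prior on functions} is the law of a random function $f:\R^d\to\R$. We
call it Gaussian or log-concave if the vector $(f(x_t))_{t\in[T]}$ is. An example
is $f(x)=\ip{\phi(x)}w$, where $\phi$ is any design-dependent feature map and $w$
is log-concave. The regret is given by \eqref{eq:regret} with
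$L_y(f)=-\sum_t\log\sigma(y_tf(x_t))$, and the comparators remain linear.

\begin{theorem}\label{thm:features}
Let $r\ge1$. There is a design of $T$ multiples of coordinate vectors on which
every $k$-mixture of log-concave priors on functions with regret at most $rd$ has
\[
k\ge\Big(\frac{cT}{d\,r^q}\Big)^d,
\]
where $q=3$. If the components are Gaussian, the same holds with $q=2$.
\end{theorem}

Solving for $r$ gives \eqref{eq:kernel}. In particular, for $T\ge Cd$ a single
Gaussian process has worst-case regret at least $c\sqrt{dT}$, and a single
log-concave prior at least $cd^{2/3}T^{1/3}$.

The theorem also applies to slab-experts. Replacing their deterministic
predictions by the logits $\pm T$ turns each of them into a Gaussian prior on
functions, and adds at most $1$ to the regret of any mixture. Hence every mixture
of slab-experts with regret $O(d\log T)$ on this design has at least
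$(cT/(d\log^2T))^d$ members.

The argument of Section~\ref{sec:param} is no longer available, because a feature
map can compress the scales of the design. We replace it by the following lemma.
A distribution can keep the first entries of a row small and make the next one
large, but only at a limited number of positions. The power $1/r$ makes this
statement multiply across rows.

\begin{lemma}[Staircase lemma]\label{lem:stair}
Let $z=(z_{ij})$ be a random array with $d$ finite rows, whose law $\nu$ is
Gaussian $(q=2)$ or log-concave $(q=3)$. For a choice $a=(a_1,\dots,a_d)$ of one
position in each row, let
\[
E_a=\Big\{\sum_{i=1}^d\sum_{j<a_i}z_{ij}^2\le d
\ \text{ and }\ z_{i,a_i}\ge1\text{ for all }i\Big\}.
\]
Then $\sum_a\nu(E_a)^{1/r}\le(Cr^{q-1})^d$ for every $r\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the relevant class of laws of the whole array. Consider one
row, with entries $z_1,\dots,z_n$, and set
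\[
W_a=\E_\nu\exp\Big(-r\sum_{j<a}z_j^2\Big),\qquad
g_a(z)=\exp\Big(-r\sum_{j<a}z_j^2\Big)\ind{z_a\ge1}.
\]
Let $\nu_a\in\mathcal C$ be $\nu$ reweighted by $\exp(-r\sum_{j<a}z_j^2)$, and
let $v_a=\E_{\nu_a}z_a^2$. We first find $\pi_a\ge0$ and $\nu_a'\in\mathcal C$
such that
\begin{equation}\label{eq:pi}
\ind{z_a\ge1}\,d\nu_a\le\pi_a\,d\nu_a',\qquad
\pi_a^{1/r}\le Cr^{q-2}\min\{1,rv_a\}.
\end{equation}
If $\nu_a(z_a\ge1)=0$, take $\pi_a=0$. Otherwise $v_a>0$, and we argue as follows.

In the log-concave case, let $\pi_a=\nu_a(z_a\ge1)\le1$ and let $\nu_a'$ be the
conditional law. Lemma~\ref{lem:lc} and the inequality $e^{-1/x}\le x^2$ give
$\pi_a^{1/r}\le2\exp(-1/(\kappa r\sqrt{v_a}))\le2\kappa^2r^2v_a$.

In the Gaussian case, take $\pi_a=1$ and $\nu_a'=\nu_a$ if $v_a>1/4$. If
$v_a\le1/4$, use $\ind{z_a\ge1}\le e^{(z_a-1)/(2v_a)}$. Let $\pi_a$ be the
$\nu_a$-expectation of the right-hand side, and let $\nu_a'$ be the reweighted
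law, which is Gaussian. Under $\nu_a$, the variable $z_a$ has mean at most $1/2$
and variance at most $v_a$. So $\pi_a\le e^{-1/(8v_a)}$, and
$\pi_a^{1/r}\le\min\{1,8rv_a\}$. This proves \eqref{eq:pi}.

Next, Lemma~\ref{lem:lc} gives $\nu_a(z_a^2\ge v_a/(4\kappa^2))\ge1/2$. Therefore
\[
W_{a+1}/W_a=\E_{\nu_a}e^{-rz_a^2}\le1-c\min\{1,rv_a\}.
\]
Since $(1-x)^{1/r}\le1-x/r$ on $[0,1]$, we get
$W_a^{1/r}\min\{1,rv_a\}\le Cr\,(W_a^{1/r}-W_{a+1}^{1/r})$. The right-hand side
telescopes, and $W_1=1$. Together with \eqref{eq:pi}, this yields
\begin{equation}\label{eq:row}
g_a\,d\nu\le W_a\pi_a\,d\nu_a',\qquad\sum_{a=1}^n(W_a\pi_a)^{1/r}\le Cr^{q-1}.
\end{equation}

Write $g^{(i)}_a$ for the function $g_a$ of row $i$. Applying \eqref{eq:row} to
the first row,
\[
\sum_{a_1,\dots,a_d}\Big(\E_\nu\prod_{i=1}^dg^{(i)}_{a_i}\Big)^{1/r}
\le\sum_{a_1}(W_{a_1}\pi_{a_1})^{1/r}
\sum_{a_2,\dots,a_d}\Big(\E_{\nu'_{a_1}}\prod_{i=2}^dg^{(i)}_{a_i}\Big)^{1/r}.
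\]
As $\nu'_{a_1}\in\mathcal C$, we may repeat this for the other rows, and the sum
is at most $(Cr^{q-1})^d$. It remains to note that
$\mathbf 1_{E_a}\le e^{rd}\prod_ig^{(i)}_{a_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Let $B\in[30r,32r]$ be an even integer and $n=\lfloor T/(dB)\rfloor$. If $n=0$,
the claim is trivial for small $c$. Otherwise $n\ge T/(64dr)$. With $M=T^2$, the
design has a block of $B$ copies of $M^je_i$ for each $i\in[d]$ and $j\in[n]$. It
is completed by a positive block of copies of $M^{n+1}e_1$.

For $a\in[n]^d$, let $y^a$ make the block $(i,j)$ balanced if $j<a_i$, and
positive otherwise. The comparator $\theta_i=M^{1/2-a_i}$ has total excess at
most $1$, so Lemma~\ref{lem:serve} applies with $R=rd$. Put $z_{ij}=f(M^je_i)$.
By \eqref{eq:blocks} and $R+2\le3rd$, for each $a$ some component gives mass at
least $e^{-3rd}$ to
\[
H_a=\Big\{\sum_i\sum_{j<a_i}\min\{z_{ij}^2,1\}
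+\sum_i\sum_{j\ge a_i}\ind{z_{ij}<1}\le d\Big\}.
\]
It suffices to prove that every component $\nu$ satisfies
\begin{equation}\label{eq:goal}
\sum_{a\in[n]^d}\nu(H_a)^{1/r}\le(Cr^{q-1})^d,
\end{equation}
since summing over the components then gives $n^de^{-3d}\le k(Cr^{q-1})^d$.

The event $H_a$ allows a few exceptional entries, which we remove at random.
Append the constant entry $z_{i,n+1}=1$ to each row, and let $J$ be a uniformly
random subset of $[d]\times[n+1]$. Let $E^J_{a'}$ be the event of
Lemma~\ref{lem:stair} for the subarray indexed by $J$; it is empty unless
$(i,a_i')\in J$ for all $i$. Let $\mathcal A(a)$ be the set of $a'\in[n+1]^d$
with $a_i'\ge a_i$ for all $i$ and $\sum_i(a_i'-a_i)\le d$.

Fix $z\in H_a$, and let $a_i'$ be the first $j\ge a_i$ with $z_{ij}\ge1$. Then
$a'\in\mathcal A(a)$, and the set
\[
S=\{(i,j):j<a_i,\ |z_{ij}|>1\}\cup\{(i,j):a_i\le j<a_i'\}
\]
has at most $d$ elements. With probability at least $4^{-d}$, the set $J$ avoids
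$S$ and contains every $(i,a_i')$, in which case $z\in E^J_{a'}$. Thus
\[
Q_{a,J}=\nu\Big(H_a\cap\bigcup_{a'\in\mathcal A(a)}E_{a'}^J\Big)
\quad\text{satisfies}\quad
Q_{a,J}\le\nu(H_a)\le4^d\,\E_JQ_{a,J}.
\]
Applying $x\le x^{1/r}$ to $x=Q_{a,J}/\nu(H_a)$ when $\nu(H_a)>0$, and then the
subadditivity of $x^{1/r}$, we obtain
\[
\nu(H_a)^{1/r}\le4^d\,\E_JQ_{a,J}^{1/r}
\le4^d\,\E_J\sum_{a'\in\mathcal A(a)}\nu(E_{a'}^J)^{1/r}.
\]
Each $a'$ belongs to $\mathcal A(a)$ for at most $\binom{2d}d\le4^d$ values of
$a$. Summing over $a$ and applying Lemma~\ref{lem:stair} for each $J$ proves
\eqref{eq:goal}.
\end{proof}

\section{Hinge Loss, Learning Rates and Smoothing}\label{sec:hinge}

So far we have relied on the identity \eqref{eq:regret}. It fails for the hinge
loss and for other learning rates. It also fails when predictions are moved
towards $1/2$, as in Di Gennaro et al.\ (2026), which caps the cost of a
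confident mistake. For these variants we use the adversary's control of the order
to force many errors.

Let $\ell:\R\to[0,\infty)$ be convex and nonincreasing, and let $\eta>0$. For a
prior $\mu$ on $\R^d$, define
\[
d\rho_t\propto\exp\Big(-\eta\sum_{s<t}\ell(y_s\ip{x_s}\theta)\Big)d\mu,\qquad
\err_t=\rho_t\big(y_t\ip{x_t}\theta\le0\big).
\]

\begin{theorem}\label{thm:hinge}
Let $d\ge2$. For all $\ell$, $\eta$ and $T$ there is a design with the following
property. For every $k$ and every $k$-mixture of log-concave priors on $\R^d$,
there are an ordering of the design and strictly separable labels such that
\[
\sum_{t=1}^T\err_t\ge\frac{T}{8d^2k^{1/(d-1)}}-1.
\]
\end{theorem}

On separable data the infimum of the logistic or hinge loss is zero, so this is a
regret bound. The posterior average of the sigmoids gives the wrong label
probability at least $\err_t/2$. So does any prediction between it and $1/2$, and
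the logarithmic loss is then at least $\err_t/2$. The score
$\E_{\theta\sim\rho_t}\clip_\gamma\ip{x_t}\theta$ used by Qian et al.\ (2024) has
normalized hinge loss
$1-\E_{\theta\sim\rho_t}\clip_\gamma(y_t\ip{x_t}\theta)/\gamma\ge\err_t$.

\begin{proof}
Put $\omega=e^{-\eta T\ell(0)}$, $M_0=M_0(\omega/8)$, $M=M_0^5$ and
$n=\lfloor T/(d-1)\rfloor$. The design consists of $w_{ij}=e_i-M^je_1$ for
$2\le i\le d$ and $j\in[n]$, completed by copies of $e_1$.

A \emph{window} is a product $\Delta=\prod_{i=2}^d[l_i,u_i]$ with integers
$1\le l_i<u_i\le n$. Its \emph{data} are the examples $(w_{ij},+1)$ for
$j\le l_i$ and $(w_{ij},-1)$ for $j\ge u_i$. They are all classified correctly on
the cone
\[
V(\Delta)=\{\theta:\ M^{l_i}\theta_1<\theta_i<M^{u_i}\theta_1
\text{ for }2\le i\le d\}\subset(0,\infty)^d.
\]
Let $h_\Delta$ be the exponential weight of these data. It is log-concave, at
most $1$ everywhere, and at least $\omega$ on $V(\Delta)$. For a component $\nu$,
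let $\nu_\Delta$ be $\nu$ reweighted by $h_\Delta$. If all sides of $\Delta$ have
length at least $3$, put $\Delta^\circ=\prod_i[l_i+1,u_i-1]$, and say that $\nu$
\emph{holds} $\Delta$ if $\nu_\Delta(V(\Delta^\circ))\ge1/2$.

\emph{No component holds two disjoint windows.} Suppose that $\nu$ holds disjoint
windows $\Delta$ and $\Gamma$, with $F=\int h_\Delta d\nu\le\int h_\Gamma d\nu$.
By Lemma~\ref{lem:box}, there are scale boxes $U_s$ and $U_{s'}$ of mass at least
$1-\omega/8$ under $\nu_\Delta$ and $\nu_\Gamma$, respectively. The sets
$A=U_s\cap V(\Delta^\circ)$ and $A'=U_{s'}\cap V(\Gamma^\circ)$ have mass at
least $3/8$ under these laws. Since the weights are at most $1$, both have
$\nu$-mass at least $3F/8$. In particular, $s$ and $s'$ have positive
coordinates.

Let $\psi(\theta)=(\log_M|\theta_i/\theta_1|)_{i\ge2}$, and measure distances in
the maximum norm. On any scale box $U_v$ with $v>0$, the map $\psi$ stays within
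$1/5$ of $\psi(v)$. So $\psi(s)$ and $\psi(s')$ are within $1/5$ of
$\Delta^\circ$ and $\Gamma^\circ$, which are at distance at least $2$ from each
other. By continuity, some $v=(1-t)s+ts'$ has $\|\psi(v)-\psi(s)\|_\infty=1/2$.

The set $A_t=(1-t)A+tA'$ lies in $U_v\cap(0,\infty)^d$. For $\theta\in A_t$, the
point $\psi(\theta)$ is therefore at distance at least $3/10$ from $\psi(s)$, and
at most $9/10$ from $\Delta^\circ$. Hence $A_t\subset V(\Delta)\setminus U_s$.
Log-concavity gives $\nu(A_t)\ge3F/8$, so $\nu_\Delta(A_t)\ge3\omega/8$. This
contradicts $\nu_\Delta(U_s)\ge1-\omega/8$.

\emph{The adversary.} Let $p=\lfloor k^{1/(d-1)}\rfloor+1$ and
$g=\lfloor n/p\rfloor\ge T/(2dk^{1/(d-1)})-1$. If $g\le3$, the claimed bound is
nonpositive. Otherwise there are $p^{d-1}>k$ disjoint windows with all sides of
length $g-1$. One of them contains no window held by any component. The adversary
starts by presenting its data.

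While the current window $\Delta$ has all sides of length at least $3$, the
posterior is a mixture of the laws $\nu_\Delta$, and gives $V(\Delta^\circ)$ mass
less than $1/2$. This cone is exactly the set on which the $2(d-1)$ examples
$(w_{i,l_i+1},+1)$ and $(w_{i,u_i-1},-1)$ all have positive margin. So one of
them has $\err_t\ge1/(4d)$. The adversary presents it, which shortens one side of
the window by one. This continues for at least $g-3$ rounds. The remaining
vectors are then labeled by a generic point of the final cone. The total is at
least $(g-3)/(4d)$, which gives the stated bound.
\end{proof}

\section{Designs with Small Integer Entries}\label{sec:integer}

The designs above have entries with polynomially many bits. We now suppose that
all entries lie in $\{-b,\dots,b\}$ for an integer $b\ge2$. Then one Gaussian
prior has regret
\begin{equation}\label{eq:integer}
O\big(d^2\log(db)+d\log T\big),
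\end{equation}
by a standard argument. Take a comparator with loss below $T$ and logits $z_t$.
Every solution of the system $\ip{x_t}\theta=z_t$ for $|z_t|\le T$ and
$y_t\ip{x_t}\theta\ge T$ for $|z_t|>T$ has loss at most $1$ larger. By Cramer's
rule, some solution has $\|\theta\|_\infty\le d!\,b^dT$. An isotropic Gaussian
has regret $O(d\log(2+\varrho T\max_t\|x_t\|_2))$ against comparators of norm at
most $\varrho$ (Kakade and Ng, 2004), which gives \eqref{eq:integer}.

The term $d^2$ is absent from the minimax regret. Removing it takes exponentially
many components.

\begin{theorem}\label{thm:integer}
Let $b\ge2$, $d\ge C$ and $T\ge Cd$. There is a design in $\{-b,\dots,b\}^d$ on
which every mixture of at most $2^{d/5}$ log-concave priors on $\R^d$ has regret
at least $c\min\{T,d^2\log b\}$.
\end{theorem}

For $b\ge d$ and $d^2\log b\le T\le b^d$, this matches \eqref{eq:integer}. In
that range, $2^{d/5}$ components are no better than one, up to a constant factor.
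For $b=2$ and $T=d^2$ the regret is linear in $T$, while the minimax regret is
$O(\sqrt T\log T)$.

\begin{proof}
Let $R=c_0\min\{T,d^2\log b\}$ for a small constant $c_0$, and suppose that the
regret on the design below is at most $R$. Put $m=\lfloor(d-1)/2\rfloor$, and
name $2m+1$ of the coordinates of $\theta$ as $u_0,\dots,u_m,w_1,\dots,w_m$. Let
$B=4\lceil C_0(R+2)\rceil$ for a large constant $C_0$. We describe each design
vector by its logit. For $a\in\{0,1\}^m$, the blocks and their labels $y^a$ are:
\begin{itemize}
\item $B$ copies of $u_0$, three quarters of them labeled $+1$;
\item a balanced block of $2\lceil B/j^2\rceil$ copies of $u_j-bu_{j-1}$, for
each $j\in[m]$;
\item two copies of $w_i$ and two copies of $u_m-w_i$, for each $i\in[m]$. If
$a_i=0$, the first pair is balanced and the second is positive. If $a_i=1$, the
roles are exchanged.
\end{itemize}
This uses at most $5B+6m\le T$ vectors, and we complete the design with zeros.
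The comparator $u_j=b^j\log3$, $w=u_ma$ has total excess at most
$2me^{-2^m}\le1$, so Lemma~\ref{lem:serve} applies.

The first block has excess at least $cB$ unless $u_0\in[1/2,2]$. If
$|u_j-bu_{j-1}|\ge j^2/24$, the corresponding block has excess at least
$2Bj^{-2}\log\cosh(j^2/48)\ge2B\log\cosh(1/48)$, by convexity. For large $C_0$,
neither can happen on $G_{y^a}$. Also, a balanced pair with logit $z$ has excess
at least $|z|-2$. Since $\sum_{j\ge1}j^22^{-j}=6$, every point of $G_{y^a}$
satisfies
\begin{equation}\label{eq:tube}
b^m/4\le u_m\le9b^m/4,\qquad\|w-u_ma\|_\infty\le R+4.
\end{equation}

Some component $\nu$ serves at least $2^{m-d/5}\ge2^{d/4}$ of the $y^a$. An
affine subspace of dimension $l$ contains at most $2^l$ points of $\{0,1\}^m$,
since it projects injectively onto some $l$ coordinates. So with
$l=\lceil d/4\rceil$, the component serves affinely independent points
$a^0,\dots,a^l$. Choose a set $I$ of $l$ coordinates on which the differences
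$a^p-a^0$, $p\in[l]$, remain independent. Their determinant is a nonzero integer.
For $v\in\R^l$, define
\[
\varphi(v)=\nu\big(\|(w-u_ma^0)_I-v\|_\infty\le R+5\big).
\]
This function is log-concave, and $\int\varphi=(2R+10)^l$.

Split the range of $u_m$ in \eqref{eq:tube} into $2b^m$ unit intervals. For each
$p=0,\dots,l$ we find $s_p\ge b^m/4$ with
$\varphi(s_p(a^p-a^0)_I)\ge e^{-R-2}/(2b^m)$. By log-concavity, the same bound
holds on the simplex spanned by these $l+1$ points, whose volume is at least
$(b^m/4)^l/l!$. Integrating gives
\[
e^{R+2}\ge\frac1{2b^m}\Big(\frac{b^m}{8l(R+5)}\Big)^l.
\]
For large $d$ we have $8l(R+5)\le b^{m/2}$, because $R\le d^2\log b$. Hence
$R+3\ge(l/2-1)m\log b$. This is a contradiction when $c_0$ is small.
\end{proof}

\section{Directions of Future Research}\label{sec:future}

\begin{itemize}
\item For a single log-concave prior on functions and fixed $d\ge2$, the
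worst-case regret lies between $T^{1/3}$ and $T^{3/4}$, up to logarithms
(Theorem~\ref{thm:features} and Proposition~\ref{prop:general}). We do not know
the exponent, or whether one Gaussian process can attain $T^{1/2+o(1)}$ on every
design.
\item Theorem~\ref{thm:hinge} shows that smoothing does not rescue small
mixtures, but we have not determined the exact analogue of
Theorem~\ref{thm:main} for smoothed predictions.
\item Our lower bounds concern priors fixed before the labels arrive, and are not
statements of computational hardness. They do not cover algorithms that revise
the prior, or that sample from a large mixture without listing its components. It
would be interesting to know how many revisions of a single Gaussian prior are
needed for logarithmic regret.
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item S.~Agapiou and S.~Wang. Laplace priors and spatial inhomogeneity in
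Bayesian inverse problems. arXiv:2112.05679, 2021.
\item A.~Blum and A.~Kalai. Universal portfolios with and without transaction
costs. \emph{Machine Learning}, 35, 1999.
\item C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or
Matematik}, 12, 1974.
\item I.~Castillo. Lower bounds for posterior rates with Gaussian process priors.
\emph{Electronic Journal of Statistics}, 2, 2008.
\item H.~Chardon, R.~Pathak and N.~Zhivotovskiy. Beyond modern asymptotics for
log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\item K.~Clarkson and P.~Shor. Applications of random sampling in computational
geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.
\item F.~Di Gennaro, S.~Chakraborty and N.~Zhivotovskiy. Efficient logistic
regression with mixture of sigmoids. arXiv:2604.02920, 2026.
\item M.~Drmota, P.~Jacquet, C.~Wu and W.~Szpankowski. Minimax regret with
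unbounded weights. \emph{ISIT}, 2024.
\item M.~Drmota, P.~Jacquet, C.~Wu and W.~Szpankowski. Phase transition of regret
for logistic regression with large weights. \emph{ALT}, 2026.
\item D.~Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Logistic regression:
the importance of being improper. \emph{COLT}, 2018.
\item P.~Gaillard, S.~Gerchinovitz, M.~Huard and G.~Stoltz. Uniform regret bounds
over $\R^d$ for the sequential linear regression problem with the square loss.
\emph{ALT}, 2019.
\item M.~Giordano, K.~Ray and J.~Schmidt-Hieber. On the inability of Gaussian
process regression to optimally learn compositional functions.
arXiv:2205.07764, 2022.
\item D.~Hochbaum and W.~Maass. Approximation schemes for covering and packing
problems in image processing and VLSI. \emph{Journal of the ACM}, 32, 1985.
\item S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. \emph{NIPS},
2004.
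\item R.~Lata{\l}a. On the equivalence between geometric and arithmetic means for
log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publications 34,
1999.
\item G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
\item J.~Qian, A.~Rakhlin and N.~Zhivotovskiy. Refined risk bounds for unbounded
losses via transductive priors. arXiv preprint, October 2024.
\item D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of
optimistic exploration. \emph{NIPS}, 2013.
\end{list}}

\appendix
\section{Upper Bounds for Priors on Functions}\label{app:upper}

Throughout this appendix $T\ge3$. We use two facts. First, reducing the absolute
value of a logit, while keeping its sign and keeping it at least $\log T$,
increases the loss by at most $1/T$. Second, the logistic loss has second
derivative at most $1/4$. As in Kakade and Ng (2004), the Donsker--Varadhan
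formula then gives, for every law $\pi$ with mean $g$,
\begin{equation}\label{eq:dv}
-\log\int e^{-L_y}d\mu\le L_y(g)
+\frac18\sum_{t}\operatorname{Var}_\pi f(x_t)+\mathrm{KL}(\pi\|\mu).
\end{equation}

\begin{proposition}\label{prop:axis}
Suppose that every design vector is a multiple of a coordinate vector. For every
$k$, there is a $k$-mixture of Gaussian $(q=2)$ or log-concave $(q=3)$ priors on
functions with regret at most
$Cd\,\big(1+T/(dk^{1/d})\big)^{1/q}\log^2T$.
\end{proposition}

\begin{proof}
We set $f(0)=0$. For one axis with $T'\le T$ nonzero points, we construct a
$k'$-mixture with regret at most $C(1+T'/k')^{1/q}\log^2T$. The claim then
follows by taking the product over the axes with $k'=\lfloor k^{1/d}\rfloor$, and
using concavity in $T'$.

We take $f$ odd, so we may assume that the points are positive numbers. Using
quantiles, choose $0=u_0<\dots<u_p=\infty$ with $p\le k'$ and at most $T'/k'$
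points in each open interval $(u_i,u_{i+1})$. The mixture is uniform, which costs
at most $\log(T+1)$, as $p\le T'+1$. Component $i$ competes with all $\theta\ne0$
such that $u_i\le1/|\theta|\le u_{i+1}$. It is independent across the three
ranges below, so we can bound its regret on each range separately.

For $x\le u_i$ set $f(x)=\xi x/u_i$, and for $x\ge u_{i+1}$ set
$f(x)=\xi'\min\{x/u_{i+1},T\}$, where $\xi,\xi'\sim\mathcal N(0,T^2)$. At
$\xi=\theta u_i$ and $\xi'=\clip_T(\theta u_{i+1})$, either $f(x)=\theta x$, or
the two have the same sign and $T\le|f(x)|\le|\theta x|$. Both coefficients lie
in $[-T,T]$, and the loss is $T^2$-Lipschitz in each. So these two ranges
contribute $O(\log T)$.

Split the points of $(u_i,u_{i+1})$ into the nonempty shells $[2^j,2^{j+1})$, and
number these shells consecutively. Take as features the function $2^{-j-1}x$
restricted to each shell, and the indicator of each dyadic interval of shells. At
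each point, $O(\log T)$ features are nonzero, and all lie in $[0,1]$.

Define $g=0$ on shells where all $|\theta x|\le1/T$, and
$g=\operatorname{sign}(\theta)\log T$ on shells where all $|\theta x|\ge\log T$.
On the remaining $O(\log T)$ shells, let $g(x)=\theta x$. The loss of $g$ exceeds
that of $\theta$ by at most $1$. Moreover, $g$ is a combination of $O(\log T)$
features with coefficients of size $O(\log T)$.

Give the features independent centered Gaussian or Laplace coefficients of scale
$\tau$, and apply \eqref{eq:dv} with $\pi$ the prior shifted by $g$. The regret
on this range is at most $1+C\tau^2(T'/k')\log T+\mathrm{KL}$. The divergence is
at most $C\tau^{-2}\log^3T$ in the Gaussian case, and at most $C\tau^{-1}\log^2T$
in the Laplace case. Optimizing over $\tau$ completes the proof.
\end{proof}

Finally, one log-concave prior on functions has sublinear regret on every design,
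with an exponent that does not depend on $d$. By Proposition~\ref{prop:lower},
this is impossible in the parameter space.

\begin{proposition}\label{prop:general}
Every design admits a log-concave prior on functions with regret at most
$Cd^{1/4}(T\log T)^{3/4}$.
\end{proposition}

\begin{proof}
Let $R=d^{1/4}(T\log T)^{3/4}$. If $R>T/2$, use the point mass at $f=0$.
Otherwise put $\lambda=T/R\ge2$. Clip the logits of each generic $\theta$ to
$[-\log T,\log T]$, and round them towards zero to multiples of $1/T$. This adds
at most $2$ to the loss. The result is determined by the cell of $\theta$ in an
arrangement of $O(T^2\log T)$ hyperplanes, so we obtain a set $\mathcal F\subset\R^T$
with $\log|\mathcal F|\le Cd\log T$. Let $K$ be the convex hull of
$\pm\mathcal F$, and let $\mu$ be uniform on $\lambda K$ within its span.

Maurey's lemma (Pisier, 1981) states that the convex hull of $N$ vectors of norm
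at most $a$ is covered by $N^{\lceil a^2/\epsilon^2\rceil}$ Euclidean balls of
radius $\epsilon$. Hence $\lambda K$ is covered by $N'$ balls of radius
$\sqrt R$, where
\[
\log N'\le C\big\lceil\lambda^2T\log^2T/R\big\rceil\,d\log T\le CR.
\]
Since $\mu$ is symmetric and log-concave, the centered ball of this radius has
the largest mass, which is at least $1/N'$. Let $\xi$ have law $\mu$ conditioned
on this ball.

For $g\in\mathcal F$, let $\pi$ be the law of $g+(1-1/\lambda)\xi$. It has mean
$g$ and total variance at most $R$. It is supported on $\lambda K$, with density
at most $N'(1-1/\lambda)^{-T}$ with respect to $\mu$. By \eqref{eq:dv}, the
regret is at most $2+R/8+\log N'+2T/\lambda\le CR$.
\end{proof}

\end{document}
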